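# SECOND ORDER CONVERSE DUALITY FOR NONLINEAR PROGRAMMING WITH A SINGULAR HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmad and Agarwal [J. Nonlinear Sci. Appl. 3 (2010)] proved converse duality for the Wolfe type second order dual of a cone constrained program. They assumed a nonsingular Hessian and a third derivative condition which, given nonsingularity, amounts to $\bar p=0$. We keep $\bar p=0$ and replace nonsingularity by conditions on the stationary set of the Lagrangian. For twice differentiable data it suffices that the stationary point be isolated or, at a global solution, that its connected component be compact. For an analytic Lagrangian with a local extremum, or with Hessian of corank at most two, it suffices that no line segment of stationary points pass through the point. All three statements are false for the first order dual. The first and third have analogues for the three Mond–Weir type duals, when second derivatives are locally bounded and the part of the Lagrangian placed in the constraint is affine and nonconstant.

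*Mathematics Subject Classification.* 90C30; 90C46.

*Key words and phrases.* Second order duality; converse duality; cone constraints; singular Hessian.

## 1. Introduction

Nanda and Das [11] and Chandra and Abha [5] studied four first order duals of

**Problem (P)**
$$\text{Minimize } f(x)\quad\text{subject to } g(x)\in C_2^*,\quad x\in C_1.$$

Converse theorems for those duals are due to Yang et al. [15], with corrections by Ahmad and Husain [2]. Yang et al. [16] introduced their second order versions, in the sense of Mangasarian [10], and proved weak and strong duality. To state them, put
$$Q[h](u,p)=h(u)-\tfrac12p^T\nabla^2h(u)p,\qquad s=\nabla(f+y^Tg)(u)+\nabla^2(f+y^Tg)(u)p.$$
Each dual has the variables $(u,y,p)$ and the constraints $y\in C_2$, $-s\in C_1^*$, in addition to those shown.

**Problem (ND1)** Maximize $Q[f+y^Tg](u,p)-s^Tu$.

**Problem (ND2)** Maximize $Q[f](u,p)$ subject to $Q[y^Tg](u,p)-s^Tu\ge0$.

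**Problem (ND3)** Maximize $Q[f](u,p)-s^Tu$ subject to $Q[y^Tg](u,p)\ge0$.

**Problem (ND4)** Maximize $Q[f+y^Tg](u,p)$ subject to $s^Tu\le0$.

Fixing $p=0$ in (ND1) gives the first order Wolfe dual (D1).

Ahmad and Agarwal [1, Theorem 1] considered a local solution $(\bar u,\bar y,\bar p)$ of (ND1) for which

- (H1) $\nabla^2(f+\bar y^Tg)(\bar u)$ is nonsingular, and
- (H2) $\bar p^T\nabla\big(\nabla^2(f+\bar y^Tg)(\bar u)\bar p\big)=0$ implies $\bar p=0$.

They showed that $\bar u$ is feasible for (P) and that the two objective values agree. Their proof first derives $\bar p=0$, and conversely $\bar p=0$ makes (H2) true. Thus their hypotheses amount to (H1) together with $\bar p=0$. Their Theorem 4 treats (ND4) with a definite Hessian, and again derives $\bar p=0$. Their Theorems 2 and 3 require $2n$ linearly independent vectors in $R^n$, so they have no instances as stated.

Condition (H1) goes back to Huard [9]. Related second and higher order converse theorems appear in [13, 14, 17]. The second and higher order theorems of Huard type known to us apply a multiplier rule to the dual, and then identify the multipliers through a nonsingularity, definiteness or independence assumption.

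Here we replace (H1) by conditions on the set
$$\Sigma=\{u:\nabla(f+\bar y^Tg)(u)=\nabla(f+\bar y^Tg)(\bar u)\}.$$
Theorem 1 gives the conclusion of [1] at a local solution with $\bar p=0$ in each of the following cases.

- The connected component of $\bar u$ in $\Sigma$ is a single point. The Hessian may have any rank, and no third derivatives are needed.
- The Lagrangian is analytic, has a local extremum or corank at most two at $\bar u$, and $\Sigma$ contains no line segment through $\bar u$. Here $\Sigma$ may be a curved set of positive dimension.
- The solution is global and the component of $\bar u$ in $\Sigma$ is compact.

The first case already contains [1, Theorem 1]. All three fail for (D1), because a degenerate stationary point can disappear when the multiplier is changed. The proofs show that the variable $p$ compensates for this loss. Theorem 2 treats (ND4), extending [1, Theorem 4], and also (ND2) and (ND3) when $\bar y^Tg$ is affine near $\bar u$. It assumes locally bounded second derivatives and a nonvanishing gradient.

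We obtain dual feasible points by maximizing the Lagrangian minus a penalty on its gradient. Such penalties are familiar from the exact augmented Lagrangians of Di Pillo and Grippo [6]. The analytic case also uses the classical fact that a degenerate conormal map has linear fibres [8, Chapter 1], whose short proof we include.

## 2. Notations and preliminaries

Throughout, $C_1\subset R^n$ and $C_2\subset R^m$ are closed convex cones, and $C^*=\{z:z^Tx\le0\ \forall x\in C\}$. The functions $f:S\to R$ and $g:S\to R^m$ are twice Fréchet differentiable on an open set $S\supset C_1$. We write $B_r$ for the open Euclidean ball of radius $r$ about $0$, and $\Sigma(h)=\{u:\nabla h(u)=0\}$. Segments always have positive length.

**Definition 1.** A pair $(u,p)$ is a *Newton pair* of $h$ if $\nabla h(u)+\nabla^2h(u)p=0$. For such a pair,
$$Q[h](u,p)=h(u)+\tfrac12p^T\nabla h(u).\tag{1}$$

**Definition 2.** A point $\bar u\in\Sigma(h)$ is *admissible* if one of the following holds.

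- (A) Its connected component in $\Sigma(h)$ is $\{\bar u\}$.
- (B) The function $h$ is real analytic near $\bar u$, the set $\Sigma(h)$ contains no segment with midpoint $\bar u$, and either $\bar u$ is a local extremum of $h$ or $\dim\ker\nabla^2h(\bar u)\le2$.

The extremum need not be strict. Both definitions apply equally to functions on an affine subspace.

Put $K=C_2\times(-C_1^*)$ and $G(x)=(g(x),-x)$. By the bipolar theorem, $x$ is feasible for (P) exactly when $G(x)\in K^*$. For $w=(y,s)$ let
$$\ell_w=f+w^TG,\qquad b_w=(Jw)^TG,$$
where $J(y,s)$ is $(0,0)$, $(y,s)$, $(y,0)$, $(0,s)$ for (ND1), (ND2), (ND3), (ND4), respectively. Each dual then reads
$$\text{Maximize } Q[\ell_w-b_w](u,p)\quad\text{subject to } w\in K,\quad Q[b_w](u,p)\ge0,\quad (u,p)\text{ a Newton pair of }\ell_w.\tag{2}$$
Local optimality always refers to the variables $(u,y,p)$. A feasible point $(\bar u,\bar y,\bar p)$ determines $\bar w=(\bar y,\bar s)$, and we abbreviate $\ell=\ell_{\bar w}$ and $b=b_{\bar w}$. We call $\ell$ the Lagrangian. If $\bar p=0$, then $\bar u\in\Sigma(\ell)=\Sigma$.

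We use four standard facts.

**(F1)** (Šura-Bura; see [12].) Let $Z$ be relatively closed in an open set $V\subset R^n$. Every compact component of $Z$ has an open neighbourhood $U$ with compact closure in $V$ and $\partial U\cap Z=\emptyset$.

**(F2)** (Łojasiewicz; see [4].) If $h$ is analytic near $0$, $h(0)=0$ and $\nabla h(0)=0$, then $|h|\le c|\nabla h|^{1+\theta}$ near $0$ for some $c,\theta>0$.

**(F3)** (See [4, 7].) A nonempty bounded subanalytic set $X$ is, near some of its points, an analytic manifold of dimension $\dim X$. Moreover, $\dim(\overline X\setminus X)<\dim X$. If $X\subset R^n\times R^n$, the set of $\nu$ for which $\{u:(u,\nu)\in X\}$ is infinite has dimension less than $\dim X$.

**(F4)** (Splitting lemma; see [3].) For $h$ as in (F2), there are analytic coordinates $(z,v)$ near $0$ in which $h=q(z)+\rho(v)$. Here $q$ is a nondegenerate quadratic form and $v$ has $\dim\ker\nabla^2h(0)$ components.

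Two elementary observations will replace the multiplier rule. Let $h$ be twice differentiable and $H=\nabla^2h(u)$. Let $P=-P$ be compact and convex, and suppose that $(u,p)$ is a Newton pair for no $p\in P$. Separating $0$ from $\nabla h(u)+HP$ and using the symmetry of $H$, we obtain a vector $e$ with
$$e^T\nabla h(u)>\max_{p\in P}p^THe.\tag{3}$$
Also, for any matrix $\Lambda$ and vector $\xi$, as $t\downarrow0$,
$$|\Lambda(\nabla h(u+te)-\xi)|\le|\Lambda(\nabla h(u)-\xi)|+t|\Lambda He|+o(t).\tag{4}$$

**Lemma 1.** Let $U\subset B_r$ be an open neighbourhood of $0$, and let $h$ be twice differentiable near $\overline U$. Suppose that $|\nabla h|>2|\nabla h(0)|$ on $\partial U$. Then $h$ has a Newton pair with $u\in U$, $|p|\le3r$ and
$$Q[h](u,p)\ge h(0)-2r|\nabla h(0)|.$$

**Proof.** Consider the continuous functions
$$\Phi(u)=h(u)-2r|\nabla h(u)|,\qquad \Psi(u)=u^T\nabla h(u)-2r|\nabla h(u)|.$$
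Let $u$ maximize $\Psi$ on the compact set $\{x\in\overline U:\Phi(x)\ge\Phi(0)\}$, which contains $0$. On $\partial U$ we have
$$\Psi\le-r|\nabla h|<-2r|\nabla h(0)|=\Psi(0),$$
so $u\in U$.

Suppose that no $p$ with $|p|\le3r$ makes $(u,p)$ a Newton pair. By (3), some $e$ satisfies $e^T\nabla h(u)>3r|He|$. By (4), both $\Phi$ and $\Psi$ increase from $u$ to $u+te$ by at least
$$t\big(e^T\nabla h(u)-3r|He|\big)+o(t).$$
This contradicts the choice of $u$. Hence such a $p$ exists, and (1) gives
$$Q[h](u,p)\ge h(u)-\tfrac32r|\nabla h(u)|\ge\Phi(u)\ge\Phi(0).\qquad\square$$

A nonisolated stationary point need not have a neighbourhood as in Lemma 1. In that case we isolate a *direction* of the gradient. Let $N_r$ be the set of pairs $(u,\nu)$ such that $u\in\Sigma(h)\cap B_r$ and
$$\nu=\lim_j\frac{\nabla h(x_j)}{|\nabla h(x_j)|}$$
for some sequence of nonstationary points $x_j\to u$.

**Lemma 2.** Suppose that $0$ satisfies (B) and is not isolated in $\Sigma(h)$. For every sufficiently small $r>0$ there is a unit vector $\nu$ such that $\{u:(u,\nu)\in N_r\}$ is finite and nonempty.

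**Proof.** We may assume that $h(0)=0$ and that $h$ is analytic near $\overline B_R$.

*Step 1. For small $r$, the set $\Sigma(h)\cap B_r$ contains no segment.* By analyticity, a segment in $\Sigma(h)\cap B_R$ extends to a whole chord of $\overline B_R$ lying in $\Sigma(h)$. If such chords came arbitrarily close to $0$, a subsequence would converge to a diameter lying in $\Sigma(h)$, contrary to (B).

*Step 2. There are an analytic manifold $M\subset\Sigma(h)\cap B_r$ and a nonempty open subset $O$ of its normal bundle such that $\xi\ne0$ and $(u,\xi/|\xi|)\in N_r$ for all $(u,\xi)\in O$.*

Suppose first that $0$ is a local minimizer; for a maximizer, replace $h$ by $-h$. For small $r$ we have $h\ge0$ on $B_r$, and by (F2) the stationary points in $B_r$ are exactly the zeros of $h$. By (F3), this set has a nonempty relatively open piece $M$ which is an analytic manifold. Step 1 gives $\dim M<n$. Let $O$ consist of all nonzero normal vectors to $M$.

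Fix $(u^*,\xi)\in O$. For large $\kappa$ and a small closed ball $D$ about $u^*$, the function
$$\psi(u)=-\xi^T(u-u^*)+\kappa|u-u^*|^2$$
is positive at every zero of $h$ in $D$ other than $u^*$. For $t>0$, let $u_t$ minimize $h+t\psi$ on $D$. Since $h(u_t)+t\psi(u_t)\le0$, every cluster point of $u_t$ as $t\downarrow0$ satisfies $h=0$ and $\psi\le0$. Thus $u_t\to u^*$. For small $t$ it follows that
$$\nabla h(u_t)=t\big(\xi-2\kappa(u_t-u^*)\big),$$
and so $(u^*,\xi/|\xi|)\in N_r$.

Suppose next that the corank is at most two, and write $h=q(z)+\rho(v)$ as in (F4). If $\rho\equiv0$, take $M=\{z=0\}$, which has dimension less than $n$ by Step 1. At the points where $\nabla q(z)=t\alpha$ we have $dh=t\,\alpha^Tdz$. Letting $t\downarrow0$ with $v$ fixed produces every nonzero normal direction.

If $\rho\not\equiv0$, then, since $0$ is not isolated, $v\in R^2$ and the stationary set of $\rho$ has dimension one in every small disc about $0$. It contains an analytic arc, on which $\rho=0$ by (F2). Choose coordinates in which the arc is $v_1=0$. Then $\rho=v_1^k\omega(v)$, where $k\ge2$ and $\omega$ does not vanish identically on the arc. Near a point of the arc with $\omega\ne0$, replace $v_1$ by $v_1|\omega|^{1/k}$ to obtain
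$$h=q(z)\pm v_1^k.$$
Take $M=\{z=0,\ v_1=0\}$. Given $\alpha$ and $\beta>0$, at the points with $\nabla q(z)=t\alpha$ and $v_1=(t\beta/k)^{1/(k-1)}$ we have
$$dh=t(\alpha^Tdz\pm\beta\,dv_1).$$
Letting $t\downarrow0$ with $v_2$ fixed produces an open half of the normal bundle.

*Step 3. The image of $O$ under $\pi(u,\xi)=\xi$ has an interior point.* The manifold $O$ has dimension $n$. Suppose that the largest rank $k$ of $\pi$ is less than $n$. By the constant rank theorem, $O$ has local coordinates $(\alpha,\beta)\in R^k\times R^{n-k}$ in which $\xi=\xi(\alpha)$ and the vectors $\partial_{\alpha_i}\xi$ are independent. Normality gives
$$\xi^T\partial_{\beta_l}u=0,\qquad \xi^T\partial_{\alpha_i}u=0.$$
Differentiate the first identity in $\alpha_i$ and the second in $\beta_l$, and subtract. The result is $(\partial_{\alpha_i}\xi)^T\partial_{\beta_l}u=0$. For fixed $\alpha$, the map $\beta\mapsto u$ therefore takes values in an affine space of dimension $n-k$. It is an immersion, because $(u,\xi)$ is one and $\xi$ is constant. Its image is thus open in that affine space and contains a segment, contrary to Step 1. Hence $k=n$.

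*Step 4.* Let $\Gamma$ be the graph of $\nabla h/|\nabla h|$ over $B_r\setminus\Sigma(h)$. Both $\Gamma$ and $N_r$ are bounded and subanalytic, $\dim\Gamma=n$, and $N_r\subset\overline\Gamma\setminus\Gamma$. By (F3), the directions with an infinite fibre in $N_r$ form a set of dimension at most $n-2$. By Steps 2 and 3, the directions with a nonempty fibre contain a nonempty open subset of the unit sphere. Some direction therefore has a finite nonempty fibre. $\square$

**Lemma 3.** Let $h_\varepsilon$, $0\le\varepsilon\le\varepsilon_0$, be twice differentiable on a common ball about an admissible stationary point $\bar u$ of $h=h_0$. Suppose that, for constants $L>0$ and $\gamma$,
$$|\nabla h_\varepsilon-\nabla h|\le L\varepsilon\ \text{ on this ball},\qquad h_\varepsilon(\bar u)=h(\bar u)+\gamma\varepsilon+o(\varepsilon).$$
Then there are $\varepsilon_j\downarrow0$ and Newton pairs $(u_j,p_j)\to(\bar u,0)$ of $h_{\varepsilon_j}$ such that
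$$Q[h_{\varepsilon_j}](u_j,p_j)\ge h(\bar u)+\gamma\varepsilon_j-o(\varepsilon_j).$$

**Proof.** Normalize $\bar u=0$ and $h(0)=0$. It suffices to find, for every small $r>0$, an $\varepsilon\in(0,r)$ and a Newton pair of $h_\varepsilon$ with
$$|u|\le r,\qquad |p|\le3r,\qquad Q[h_\varepsilon](u,p)\ge\varepsilon(\gamma-10Lr).\tag{5}$$

In case (A), (F1) gives an open neighbourhood $U\subset B_r$ of $0$ with $\min_{\partial U}|\nabla h|>0$. For small $\varepsilon$, Lemma 1 applies to $h_\varepsilon$ and yields a pair of value at least $\varepsilon(\gamma-2Lr-o(1))$. This proves (5).

In case (B) we may assume that $0$ is not isolated, since otherwise (A) holds. The hypotheses give, uniformly on $B_r$,
$$|h_\varepsilon-h-\gamma\varepsilon|\le Lr\varepsilon+o(\varepsilon).\tag{6}$$
Take $\nu$ from Lemma 2 and a point $u^*$ of its fibre. Choose an open ball $U$ about $u^*$, with $\overline U\subset B_r$, whose boundary misses that fibre. By compactness there is $\sigma\in(0,1)$ such that no $u\in\partial U$ satisfies both
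$$0<|\nabla h(u)|\le\sigma\quad\text{and}\quad\angle(\nabla h(u),\nu)\le2\sigma.\tag{7}$$

Choose $x_j\to u^*$ such that $\xi_j=\nabla h(x_j)\ne0$ and $\xi_j/|\xi_j|\to\nu$. Then $\xi_j\to0$. We suppress $j$ below; all limits are taken as $j\to\infty$, with $r$ and $\sigma$ fixed. Let $\Lambda$ be the symmetric matrix that multiplies $\xi$ by $\sigma$ and is the identity on $\xi^\perp$. Define $\varepsilon$ and a compact set $W\ni x_j$ by
$$10L\varepsilon=|\Lambda\xi|=\sigma|\xi|,\qquad W=\{u\in\overline U:|\Lambda(\nabla h(u)-\xi)|\le5L\varepsilon\}.$$

For $u\in W$, the component of $\nabla h(u)$ along $\xi$ lies between $|\xi|/2$ and $3|\xi|/2$. Its orthogonal component has length at most $\sigma|\xi|/2$. Hence
$$0<|\nabla h(u)|\le2|\xi|,\qquad \angle(\nabla h(u),\xi)\le\sigma.$$
For large $j$, every point of $W$ thus satisfies (7), so $W\cap\partial U=\emptyset$. By (F2), $h=o(\varepsilon)$ uniformly on $W$.

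Now maximize
$$E(u)=h_\varepsilon(u)-r|\Lambda(\nabla h_\varepsilon(u)-\xi)|$$
over $W$. From (6) and $\|\Lambda\|\le1$,
$$E(x_j)\ge\varepsilon(\gamma-2Lr-o(1)).$$
At points of $W$ where $|\Lambda(\nabla h-\xi)|=5L\varepsilon$, we have
$$E\le\varepsilon(\gamma+Lr-4Lr+o(1)).$$
For large $j$, a maximizer $u$ is therefore interior to $W$.

Apply (3) and (4) to $h_\varepsilon$ with $P=\Lambda\overline B_r$. If no $p\in P$ gave a Newton pair at $u$, there would be a direction $e$ with $e^T\nabla h_\varepsilon(u)>r|\Lambda\nabla^2h_\varepsilon(u)e|$, and $E$ would increase along it. So there is such a $p$. It satisfies $|p|\le r$ and
$$|p^T\nabla h_\varepsilon(u)|\le r|\Lambda\nabla h_\varepsilon(u)|\le r(10+5+1)L\varepsilon.$$
By (1) and (6), $Q[h_\varepsilon](u,p)\ge\varepsilon(\gamma-9Lr-o(1))$, which proves (5). $\square$

## 3. Second order converse duality

We begin with the Wolfe type dual.

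**Theorem 1 (Converse duality).** Let $(\bar u,\bar y,0)$ be a local optimal solution of (ND1), with Lagrangian $\ell$ and stationary set $\Sigma=\Sigma(\ell)$. Assume one of the following:

- (a) the component of $\bar u$ in $\Sigma$ is $\{\bar u\}$, as happens when $\bar u$ is isolated in $\Sigma$;
- (b) $\ell$ is analytic near $\bar u$, the set $\Sigma$ contains no segment with midpoint $\bar u$, and either $\bar u$ is a local extremum of $\ell$ or $\operatorname{rank}\nabla^2\ell(\bar u)\ge n-2$;
- (c) the solution is global and the component of $\bar u$ in $\Sigma$ is compact.

Then $\bar u$ is feasible for (P), $\bar y^Tg(\bar u)=\bar s^T\bar u=0$, and the dual objective value equals $f(\bar u)$.

If weak duality holds between (P) and (ND1), for instance under [16, Theorem 1], then $\bar u$ solves (P).

**Proof.** The dual value at $(\bar u,\bar y,0)$ is $\ell(\bar u)$. We show that
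$$(w-\bar w)^TG(\bar u)\le0\qquad\text{for all }w\in K.\tag{8}$$
Suppose instead that $d=w-\bar w$ has $\gamma=d^TG(\bar u)>0$. For $0\le\varepsilon\le1$ we have $\bar w+\varepsilon d\in K$. Put
$$h_\varepsilon=\ell_{\bar w+\varepsilon d}=\ell+\varepsilon d^TG.$$
By (2), every Newton pair of $h_\varepsilon$ gives a feasible point of (ND1) with value $Q[h_\varepsilon]$.

In cases (a) and (b), Lemma 3 applies. It gives feasible points converging to $(\bar u,\bar y,0)$ whose values eventually exceed $\ell(\bar u)$. This contradicts local optimality.

In case (c), (F1) gives an open set $U\ni\bar u$, with compact closure in $S$, such that $\nabla\ell\ne0$ on $\partial U$. Fix $\kappa>0$ so large that $\ell-\frac\kappa2|\nabla\ell|^2<\ell(\bar u)$ on $\partial U$, and put
$$E_\varepsilon=h_\varepsilon-\tfrac\kappa2|\nabla h_\varepsilon|^2.$$
For small $\varepsilon>0$ we have $E_\varepsilon<\ell(\bar u)$ on $\partial U$, whereas
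$$E_\varepsilon(\bar u)=\ell(\bar u)+\gamma\varepsilon-O(\varepsilon^2)>\ell(\bar u).$$
Thus $E_\varepsilon$ attains its maximum over $\overline U$ at some $u\in U$. The equation $\nabla E_\varepsilon(u)=0$ says that $(u,p)$ is a Newton pair for $p=-\kappa\nabla h_\varepsilon(u)$. By (1), its value is $E_\varepsilon(u)>\ell(\bar u)$. This contradicts global optimality, and (8) is proved.

Taking $w\in\bar w+K$ in (8) gives $G(\bar u)\in K^*$, so $\bar u$ is feasible for (P). Taking $w=0$ gives
$$\bar y^Tg(\bar u)+(-\bar s^T\bar u)\ge0.$$
Both summands are nonpositive, so both vanish and $\ell(\bar u)=f(\bar u)$. Under weak duality, this value is a lower bound for (P). $\square$

**Remark 1.** Under (H1), the inverse function theorem makes $\bar u$ isolated in $\Sigma$. Since (H1) and (H2) force $\bar p=0$, case (a) contains [1, Theorem 1].

When $\bar p\ne0$, the point $\bar u$ need not solve (P). For the unconstrained problem with $f(x)=x^2/2$, every pair $(u,p)=(u,-u)$ is dual optimal. A primal solution can nevertheless be recovered from the multiplier.

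**Corollary 1.** Let $(\bar u,\bar y,\bar p)$ be a global solution of (ND1) with value $\mu$ and arbitrary $\bar p$. Suppose that the second order pseudoconvexity inequality
$$\ell(x)\ge\ell(\bar u)-\tfrac12\bar p^T\nabla^2\ell(\bar u)\bar p\qquad(x\in S)$$
holds. Then every stationary point of $\ell$ that is admissible, or lies in a compact component of $\Sigma(\ell)$, solves (P) with value $\mu$. In particular, if $\{x\in S:\ell(x)\le\ell(\bar u)\}$ is compact, then (P) has a solution and there is no duality gap.

**Proof.** The hypothesis says that $\ell\ge\mu$. If $x\in\Sigma(\ell)$, then $(x,\bar y,0)$ is dual feasible, with the same Lagrangian and with value $\ell(x)$. Hence $\ell(x)=\mu$, and this point is a global solution. For the points in the statement, Theorem 1 gives primal feasibility and $f(x)=\mu$. Every primal feasible $x'$ satisfies $f(x')\ge\ell(x')\ge\mu$.

If the sublevel set is compact, then $\ell$ has a minimizer. So $\Sigma(\ell)$ is a nonempty closed subset of that sublevel set, and its components are compact. $\square$

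For the other duals, the relevant stationary set is that of a restriction to a hyperplane.

**Theorem 2 (Converse duality).** Let $(\bar u,\bar y,0)$ be a local optimal solution of (ND2), (ND3) or (ND4). Assume that

- (i) the second derivatives of $f$ and $g$ are bounded near $\bar u$;
- (ii) $b=b_{\bar w}$ is affine near $\bar u$, with gradient $c\ne0$;
- (iii) $\bar u$ is admissible for the restriction of $\ell$ to $\Pi=\{u:c^T(u-\bar u)=0\}$.

Then $\bar u$ is feasible for (P), $\bar y^Tg(\bar u)=\bar s^T\bar u=0$, and the dual objective value equals $f(\bar u)$.

If weak duality holds for the dual in question, for instance under [16, Theorems 2–4], then $\bar u$ solves (P).

**Proof.** Put $\beta=b(\bar u)\ge0$, so that the dual value is $\ell(\bar u)-\beta$. Suppose that (8) fails, with $d=w-\bar w$ and $\gamma=d^TG(\bar u)>0$. Choose a vector $a$ with $c^Ta=\gamma/2-b_d(\bar u)$. For $v\in\Pi$ near $\bar u$, set
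$$h_\varepsilon(v)=\ell_{\bar w+\varepsilon d}(v+\varepsilon a).$$
By (i), $|\nabla h_\varepsilon-\nabla h_0|=O(\varepsilon)$ uniformly near $\bar u$. Since $\nabla\ell(\bar u)=0$, we also have $h_\varepsilon(\bar u)=\ell(\bar u)+\gamma\varepsilon+o(\varepsilon)$.

Lemma 3, applied on $\Pi$, gives Newton pairs $(v,p)\to(\bar u,0)$ along a sequence $\varepsilon\downarrow0$. (If $n=1$, take $v=\bar u$ and $p=0$.) With $u=v+\varepsilon a$, they satisfy
$$Q[\ell_{\bar w+\varepsilon d}](u,p)\ge\ell(\bar u)+\gamma\varepsilon-o(\varepsilon),\tag{9}$$
$$\nabla\ell_{\bar w+\varepsilon d}(u)+\nabla^2\ell_{\bar w+\varepsilon d}(u)p=-\tau c\tag{10}$$
for some real $\tau$. By (i), $\tau\to0$. Therefore
$$\tilde w=\bar w+\varepsilon d+\tau J\bar w=(1-\varepsilon)(I-J)\bar w+(1-\varepsilon+\tau)J\bar w+\varepsilon w$$
tends to $\bar w$. It eventually belongs to $K$, since $J$ and $I-J$ map $K$ into itself. Moreover,
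$$\ell_{\tilde w}=\ell_{\bar w+\varepsilon d}+\tau b,\qquad b_{\tilde w}=(1+\tau)b+\varepsilon b_d.$$
By (ii) and (10), $(u,p)$ is a Newton pair of $\ell_{\tilde w}$.

At this pair, $Q[b]=\beta+\varepsilon c^Ta$ and $Q[b_d]=b_d(\bar u)+o(1)$. The choice of $a$ and (9) now give
$$Q[b_{\tilde w}]=(1+\tau)\beta+\tfrac12\gamma\varepsilon+o(\varepsilon)>0,$$
$$Q[\ell_{\tilde w}-b_{\tilde w}]=Q[\ell_{\bar w+\varepsilon d}]-Q[b+\varepsilon b_d]\ge\ell(\bar u)-\beta+\tfrac12\gamma\varepsilon-o(\varepsilon).$$
These points are eventually feasible for (2), and they contradict local optimality. Hence (8) holds.

As in Theorem 1, $\bar u$ is feasible and $\bar y^Tg(\bar u)=\bar s^T\bar u=0$. Thus $\beta=0$ and the dual value is $f(\bar u)$. Weak duality then gives optimality. $\square$

**Remark 2.** For (ND4), $b(x)=-\bar s^Tx$ is always affine. Condition (ii) then reduces to $\bar s\ne0$, which is hypothesis (ii) of [1, Theorem 4]. A definite Hessian remains nonsingular on $\Pi$, which gives (iii). The third derivatives used in the proof in [1] give (i). Theorem 2 therefore contains that result for such data.

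The first example shows that each case of Theorem 1 reaches beyond (H1). The others concern the necessity of the assumptions. In all of them $C_1=R^n$ and $C_2=R_+$, so $s=0$.

**Example 1.** Let $x=(z,v)$, $f=\frac12z^2+z+\rho(v)$ and $g=-z$. A feasible point of (ND1) has value
$$-\tfrac12(1-y)^2+Q[\rho],$$
where $Q[\rho]$ is evaluated at a Newton pair of $\rho$. Consider
$$\rho_1=-v^4,\qquad \rho_2=\tfrac12(v_1-v_2^2)^2,\qquad \rho_3=-\max(|v|-1,0)^4.$$
At Newton pairs, $Q[\rho_i]=\rho_i/3\le0$ for $i=1,3$. For $\rho_2$, put $\varphi=v_1-v_2^2$. The Newton equations are $\varphi+\nabla\varphi^Tp=0$ and $\varphi p_2=0$, whence $Q[\rho_2]=\varphi p_2^2=0$.

So $(u,y,p)=(0,1,0)$ is a global solution in each case, and the Hessian is singular throughout $\Sigma$. The set $\Sigma$ is a point, a parabola and a compact segment, respectively, and cases (a), (b) and (c) apply in turn. For $\rho_2$, weak duality also holds, because $f\ge0$ on the primal feasible set.

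**Example 2 (the first order dual).** For $f=x^3$ and $g=x+1$, the only feasible point of (D1) is $(0,0)$. Here $\Sigma=\{0\}$, so (a) and (c) hold, but $0$ is infeasible for (P).

For $f=\frac12(x_1-x_2^2)^2$ and $g=x_2+1$, feasibility in (D1) forces $y=0$ and $u_1=u_2^2$. The origin is a global solution satisfying (b), and it is again infeasible for (P).

**Example 3 (segments).** For $f=\frac12x_1^2$ and $g=x_2+1$, every feasible point of (ND1) has $y=0$ and value $0$. Thus $(0,0,0)$ is a global solution with $\bar u$ infeasible for (P). Every requirement of (b) holds except the absence of segments. The example also shows that compactness cannot be omitted from (c).

For $f=\max(|x|-1,0)^4$ and $g=x+1$, all feasible points near $(0,0,0)$ have $y=0$ and value $0$, and $\Sigma=[-1,1]$. Hence (c) fails for local solutions.

**Example 4 (the condition $\bar p=0$).** Take $f=x^3$ and $g=x+1$ in (ND1). Feasibility means $y=-3u(u+2p)\ge0$, which near $(u,p)=(0,-3)$ forces $u\ge0$. The objective is
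$$u\big[u^2-3(u+2p)(1+u)-3p^2\big],$$
and the bracket equals $-9$ at $(0,-3)$. So $(0,0,-3)$ is a local solution. It satisfies (H2), and $0$ is an isolated stationary point of $\ell$, yet $0$ is infeasible for (P). Once (H1) is removed, (H2) can therefore no longer stand in for $\bar p=0$.

## Conclusion

At solutions of (ND1) with $\bar p=0$, converse duality does not require a nonsingular Hessian. It suffices that the stationary point be isolated, or that its component be compact when the solution is global. For an analytic Lagrangian with a local extremum or corank at most two, a segment of stationary points is the only possible obstruction, and Example 3 shows that this obstruction occurs. Two questions are not settled here: whether the extremum or corank assumption in Theorem 1(b) can be removed, and whether Theorem 2 holds for (ND2) and (ND3) when $\bar y^Tg$ is not affine.
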